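\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\newcommand{\CVaR}{{\bf CVaR}_{\alpha}}
\newcommand{\F}{{\bf F}}
\newcommand{\TC}{\textsc{TSt-CVaR}$_{\alpha}$}
\newcommand{\BM}{\mathcal{B}(M)}

\begin{document}

\title{Two-stage Matroid Problems under Risk:\\ an Asymptotically Optimal Deterministic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with buying a base of a matroid in two stages, when the second-stage costs are given by $K$ scenarios. The two-stage selection and spanning tree problems are special cases. For these two problems, randomized $O(\log n+\log K)$-approximation algorithms are known under the expectation and the maximum. Under the Conditional Value at Risk (CVaR) at level $\alpha$, the known ratio is larger by a factor of up to $1/(1-\alpha)$. We give a deterministic algorithm with ratio $H_K=1+1/2+\dots+1/K$, for all three criteria, every $\alpha$ and every matroid. Every polyhedral coherent risk measure admits the ratio $H_K+1$. For spanning trees these ratios are optimal up to an additive $O(\ln\ln K)$ term, even for constant $K$, unless P=NP. We also show that, for each constant $K$, all three criteria have the same approximation threshold over the class of matroids, and that the case of two scenarios has a polynomial time approximation scheme.
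\end{abstract}

\textbf{Keywords:} two-stage problems; conditional value at risk; robust optimization; matroids; approximation algorithms

\section{Introduction}

A decision maker who has to build a network, or to acquire a number of items, can often buy part of the solution at the current prices and the rest after the future prices have become known. Suppose that the future prices are described by $K$ scenarios. A first-stage decision then leads to $K$ completion costs, which must be aggregated by some criterion. Stochastic programming uses their expectation and robust optimization uses their maximum. The \emph{Conditional Value at Risk}~\cite{RU00} moves from the former to the latter as its parameter $\alpha$ grows from~0 to~1.

Dhamdhere, Ravi and Singh~\cite{DRS05} obtained the ratio $O(\log n+\log K)$, in expectation, for the stochastic spanning tree problem on $n$ nodes. Kasperski and Zieli\'nski gave randomized algorithms for the robust spanning tree problem~\cite{KZ11} and for the robust problem of selecting a given number of $n$ items~\cite{KZ17}, the latter with ratio $O(\log n+\log K)$. Goerigk, Kasperski and Zieli\'nski~\cite{GKZ18} studied the CVaR versions of both problems. They proved that randomized rounding gives the ratio $O(\log n+\log K)$, with high probability, for stochastic selection and for stochastic and robust spanning tree. They handle CVaR by comparing it with the expectation, which costs another factor of $\min\{1/\min_j p_j,\,1/(1-\alpha)\}$, where $p_j$ are the scenario probabilities. To our knowledge these are the best guarantees stated for these problems. Logarithmic lower bounds are known for unbounded $K$~\cite{FFK06,DRS05,KZ11,KZ17}. Recently, Zhou, Gu, Du and Sun~\cite{ZGDS26} considered maximizing the expected two-stage reward in a matroid. They solved the case $K=2$ exactly and excluded an approximation scheme for $K=3$. Their exact algorithm also minimizes the expected cost, but approximation ratios do not transfer between rewards and costs. Their results on CVaR concern a worst-case distribution whose scenarios are componentwise ordered.

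In this paper we remove the randomization, the dependence on $n$ and the dependence on $\alpha$ from the guarantees of~\cite{GKZ18}, and we determine the best leading constant. The new ratio is the harmonic number $H_K\leq \ln K+1$, and it is valid in every matroid. For the expectation, this bound is a short consequence of Wolsey's analysis of the greedy algorithm for submodular cover~\cite{W82}. The difficulty lies in the risk-averse criteria, where the completion cost must be controlled in each scenario separately. A budget on this cost is a submodular covering constraint, but its marginal values depend on the prices, and so does Wolsey's bound. We replace the budget by a \emph{quota}, which limits, for each $t$, the number of second-stage elements that cost more than~$t$. The first-stage sets obeying a quota are the spanning sets of a single matroid. Hence each scenario contributes at most one unit to the marginal value of an element.

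Some of our tools are borrowed. Rounding cumulative fractional values in the order of cost goes back to Shmoys and Tardos~\cite{ST93}, and discarding a small expensive fraction is the filtering of Lin and Vitter~\cite{LV92}. Common spanning sets of several matroids, and the greedy algorithm for them, were studied by Harvey et al.~\cite{HKMSP17}. Enumeration of geometric step functions is used in ordered optimization~\cite{AS19,CS19}. The lower bound for constant $K$ adapts the reduction of Feige~\cite{F98}, with parameters chosen as in Trevisan~\cite{T01}.

Section~\ref{secform} defines the problem and states the main theorem. Quotas are introduced in Section~\ref{secprop}. We use them for unbounded $K$ in Section~\ref{secunb} and for constant $K$ in Section~\ref{secconst}. The negative results are proved in Section~\ref{sechard}. Section~\ref{secconcl} compares the old and new bounds and lists some open questions.

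\section{Problem formulation}
\label{secform}

Let $M$ be a matroid on a set $E$ of $m$ elements, given by an oracle for its rank function $r$, and let $r_0=r(E)\geq 1$. A set $A\subseteq E$ \emph{spans} $M$ if $r(A)=r_0$. The \textsc{Matroid Base} problem asks for a cheapest base of $M$. Uniform matroids give \textsc{Selection} and graphic matroids give \textsc{Spanning Tree}. We write $[K]=\{1,\dots,K\}$, $A+e=A\cup\{e\}$, $\pmb{u}(A)=\sum_{e\in A}u_e$ and $H_k=\sum_{i=1}^k 1/i$. The characteristic vector of $A$ is $\chi^A$. Standard facts on matroids can be found in~\cite{O11,S03}.

Each element $e$ has a first-stage cost $C_e$ and a second-stage cost $c_{ej}$ under scenario $j\in[K]$, which has probability $p_j>0$. All data are nonnegative rationals, and the scenarios need not be distinct. The \emph{recourse cost} of $X\subseteq E$ under scenario $j$ is
$$Q_j(X)=\min\{\pmb{c}_j(Y): Y\subseteq E,\ r(X\cup Y)=r_0\}.$$
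Put $\pmb{Q}(X)=(Q_1(X),\dots,Q_K(X))$. For a criterion $\F$ we study
$$\textsc{TSt-F Matroid Base}:\quad \min_{X\subseteq E}\ \big(\pmb{C}(X)+\F[\pmb{Q}(X)]\big).$$
Replacing $X$ by a maximal independent subset preserves $\pmb{Q}(X)$ and does not increase $\pmb{C}(X)$. For independent $X$, the value $Q_j(X)$ is the cost of a cheapest completion of $X$ to a base. So this is the model of~\cite{GKZ18}, whose notation we follow. The problems \textsc{TSt-E}, \textsc{TSt-R} and \TC{} use, respectively, the criteria $\sum_j p_jv_j$, $\max_j v_j$ and
\begin{equation}
\label{ecvar}
\CVaR[\pmb{v}]=\min_{\gamma\geq 0}\Big(\gamma+\sum_{j\in[K]}\frac{p_j}{1-\alpha}[v_j-\gamma]^+\Big),\qquad \alpha\in[0,1).
\end{equation}
We call them the \emph{basic criteria}. The restriction $\gamma\geq0$ is harmless, since for $\pmb{v}\geq \pmb{0}$ the minimized expression is nonincreasing on $(-\infty,0]$. Each basic criterion is at least the expectation, and $\alpha=0$ gives the expectation itself.

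A \emph{polyhedral coherent risk measure} has the form $\F[\pmb{v}]=\max_{\pmb{q}\in P}\pmb{q}\pmb{v}$, where $P$ is a nonempty polytope of probability vectors, described in the input by linear inequalities. This class contains the basic criteria, and it also models partially known probabilities.

Let $\BM$ be the convex hull of the characteristic vectors of the bases of $M$. The separation problem for $\BM$ is polynomially solvable, so all linear programs below can be solved in polynomial time~\cite{GLS88,S03}.

\begin{thm}
\label{thmmain}
The following statements hold:
\begin{itemize}
\item[(a)] \textsc{TSt-E}, \textsc{TSt-R} and \TC{} \textsc{Matroid Base} are approximable within $H_K$ in deterministic polynomial time, even if $K$ and $\alpha$ are part of the input.
\item[(b)] For polyhedral coherent risk measures, \textsc{TSt-F Matroid Base} is approximable within $H_K+1$ in deterministic polynomial time.
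\item[(c)] There is an absolute constant $a$ such that, for every sufficiently large constant $K$ and every basic criterion, it is NP-hard to approximate \textsc{TSt-F Spanning Tree} within $\ln K-a\ln\ln K$.
\end{itemize}
\end{thm}

Part~(b) is proved in Section~\ref{secunb}, part~(a) in Sections~\ref{secunb} and~\ref{secconst}, and part~(c) in Section~\ref{sechard}.

\section{Some properties of the recourse cost}
\label{secprop}

Fix a scenario $j$. For $t\geq 0$ and $A\subseteq E$ define
$$E_j(t)=\{e\in E: c_{ej}\leq t\},\qquad D_j(A,t)=r_0-r(A\cup E_j(t)).$$
An optimal completion of $A$ is obtained by scanning the elements in nondecreasing order of $c_{ej}$ and taking those which increase the rank. Exactly $D_j(A,t)$ of the chosen elements cost more than~$t$. This gives the well-known formula
\begin{equation}
\label{elayer}
Q_j(A)=\int_0^\infty D_j(A,t)\,dt.
\end{equation}

A \emph{quota} is a right-continuous function $d:[0,\infty)\to\mathbb{Z}_{\geq0}$ which has finitely many jumps and vanishes for large $t$. Let $\|d\|=\int_0^\infty d(t)\,dt$. We say that $A$ \emph{obeys} $d$ under scenario $j$ if $D_j(A,t)\leq d(t)$ for all $t\geq 0$. Define
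\begin{equation}
\label{erho}
\rho_{j,d}(A)=\min_{t\geq 0}\big(r(A\cup E_j(t))+d(t)\big).
\end{equation}
To evaluate~(\ref{erho}) it suffices to try $t=0$, the jumps of $d$ and the costs $c_{ej}$. The construction amounts to adding elements freely to a chain of flats and contracting them (principal extensions, see~\cite{O11}). We verify the properties we need directly.

\begin{lem}
\label{lemquota}
Let $\rho=\rho_{j,d}$. Then $\rho-\rho(\emptyset)$ is the rank function of a matroid on $E$, and $\rho(E)=r_0$. Moreover, $\rho(A)=r_0$ if and only if $A$ obeys $d$, and in this case $Q_j(A)\leq\|d\|$.
\end{lem}
\begin{proof}
Each term in~(\ref{erho}) is an integer which grows by 0 or 1 when an element is added to $A$. So the same is true of $\rho$. To prove submodularity, let the minima for $A$ and $B$ be attained at $t$ and $t'$, respectively, where without loss of generality $t\geq t'$. Since $E_j(t')\subseteq E_j(t)$, submodularity and monotonicity of $r$ give
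$$r(A\cup E_j(t))+r(B\cup E_j(t'))\geq r(A\cup B\cup E_j(t))+r((A\cap B)\cup E_j(t')).$$
Adding $d(t)+d(t')$ to both sides yields $\rho(A)+\rho(B)\geq\rho(A\cup B)+\rho(A\cap B)$.

For large $t$ the term in~(\ref{erho}) equals $r_0$. Hence $\rho(A)=r_0$ exactly when all terms are at least $r_0$, that is, when $A$ obeys $d$. This is the case for $A=E$. The bound on $Q_j(A)$ follows from~(\ref{elayer}).
\end{proof}

We now derive a quota from a fractional recourse action. Given $\pmb{y}\in\mathbb{R}^E_{\geq0}$ and $\theta\in[0,1)$, let
\begin{equation}
\label{equota}
d(t)=\big\lceil \pmb{y}(E\setminus E_j(t))-\theta\big\rceil .
\end{equation}
This is a quota, because $\lceil-\theta\rceil=0$. A maximum over the empty set is taken to be~0.

\begin{lem}
\label{lemnorm}
The quota~(\ref{equota}) satisfies $\|d\|\leq \pmb{c}_j\pmb{y}+\max\{c_{ej}:y_e>0\}$. If $\theta>0$, then also $\|d\|\leq \pmb{c}_j\pmb{y}/\theta$.
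\end{lem}
\begin{proof}
Put $s(t)=\pmb{y}(E\setminus E_j(t))$, so that $\int_0^\infty s(t)\,dt=\pmb{c}_j\pmb{y}$. We always have $d(t)\leq s(t)+1$, and $d(t)=0$ for $t\geq\max\{c_{ej}:y_e>0\}$. This gives the first bound. If $d(t)=k\geq1$, then $s(t)>k-1+\theta\geq k\theta$. Hence $\theta d(t)\leq s(t)$ for all $t$, which gives the second one.
\end{proof}

The next lemma shows that a vector which $\pmb{y}$ completes to a fractional base is, after scaling, a fractional cover of the new matroid.

\begin{lem}
\label{lemfrac}
Let $\pmb{u},\pmb{y}\geq\pmb{0}$ satisfy $\pmb{u}+\pmb{y}\in\BM$. Let $d$ be given by~(\ref{equota}) and let $\rho=\rho_{j,d}$. Then for every $A\subseteq E$,
$$\sum_{e\in E}u_e\big(\rho(A+e)-\rho(A)\big)\geq(1-\theta)\big(r_0-\rho(A)\big).$$
\end{lem}
\begin{proof}
We may assume that $r_0-\rho(A)\geq 1$. The sets $E_j(t)$ form a finite chain, so among the minimizers in~(\ref{erho}) we can choose $t$ for which $E_j(t)$ is largest. Let $\Gamma$ be the set of elements whose addition increases the rank of $A\cup E_j(t)$.

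Take $e\in\Gamma$. For each minimizer $t'$ we have $E_j(t')\subseteq E_j(t)$, so $e$ also increases the rank of $A\cup E_j(t')$. For every other $t'$, the term in~(\ref{erho}) is at least $\rho(A)+1$ already before $e$ is added. Therefore $\rho(A+e)=\rho(A)+1$, and the sum in the lemma is at least $\pmb{u}(\Gamma)$.

Every base has at most $r(A\cup E_j(t))$ elements outside $\Gamma$. Thus $\pmb{u}(\Gamma)+\pmb{y}(\Gamma)\geq r_0-r(A\cup E_j(t))$. Since $\Gamma\cap E_j(t)=\emptyset$, we also have $\pmb{y}(\Gamma)\leq d(t)+\theta$. Consequently,
$$\pmb{u}(\Gamma)\geq r_0-r(A\cup E_j(t))-d(t)-\theta=r_0-\rho(A)-\theta\geq(1-\theta)(r_0-\rho(A)).\qedhere$$
\end{proof}

\section{Approximation for an unbounded number of scenarios}
\label{secunb}

\subsection{Deterministic rounding}

Let $f$ be an integer-valued nondecreasing submodular function on the subsets of a finite set $S$, whose elements have weights $w_e\geq0$. The \emph{greedy algorithm} starts with $G=\emptyset$. While $f(G)<f(S)$, it adds an element $e$ which minimizes $w_e/(f(G+e)-f(G))$ among those with a positive denominator. We need the results of Chv\'atal~\cite{C79} and Wolsey~\cite{W82} in the following form, in which each element has its own harmonic factor. A proof is given in Appendix~\ref{app}.

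\begin{lem}
\label{lemgreedy}
Suppose that $\pmb{\xi}\in\mathbb{R}^S_{\geq0}$ satisfies
\begin{equation}
\label{ecover}
\sum_{e\in S}\xi_e\big(f(A+e)-f(A)\big)\geq f(S)-f(A)\qquad\text{for all }A\subseteq S.
\end{equation}
Then the greedy algorithm returns a set $G$ with $f(G)=f(S)$ and $\pmb{w}(G)\leq\sum_{e\in S}H_{k_e}w_e\xi_e$, where $k_e=f(\{e\})-f(\emptyset)$.
\end{lem}

A \emph{fractional solution} consists of nonnegative vectors $\pmb{x}$ and $\pmb{y}_j,\pmb{z}_j$, $j\in[K]$, such that
\begin{equation}
\label{efrac}
\pmb{x}+\pmb{y}_j+\pmb{z}_j\in\BM,\qquad j\in[K].
\end{equation}
The recourse action is split into two parts. Algorithm~\ref{alg} turns the part $\pmb{y}_j$ into a quota. The part $\pmb{z}_j$ is paid for together with the first stage, at a given rate $\lambda_j\geq0$.

\begin{algorithm}[ht]
\begin{small}
\KwIn{a fractional solution, rates $\lambda_1,\dots,\lambda_K\geq0$, a parameter $\theta\in[0,1)$}
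For each $j\in[K]$, let $d_j$ be the quota~(\ref{equota}) for $\pmb{y}=\pmb{y}_j$, and let $\rho_j=\rho_{j,d_j}$\;
$X\leftarrow\emptyset$ and $Z_j\leftarrow\emptyset$ for $j\in[K]$\;
\While{$\sum_{j\in[K]}\rho_j(X\cup Z_j)<Kr_0$}{
Consider the moves ``add $e$ to $X$'' of weight $C_e$, for $e\in E$, and ``add $e$ to $Z_j$'' of weight $\lambda_jc_{ej}$, for $z_{ej}>0$\;
Among the moves that increase $\sum_{j}\rho_j(X\cup Z_j)$, make one with the smallest ratio of weight to increase\;
}
\Return{$X,Z_1,\dots,Z_K$}\;
\caption{Deterministic rounding of a fractional solution}
\label{alg}
\end{small}
\end{algorithm}

\begin{thm}
\label{thmround}
Algorithm~\ref{alg} runs in polynomial time, and its output satisfies
\begin{align}
\pmb{C}(X)+\sum_{j\in[K]}\lambda_j\pmb{c}_j(Z_j)&\leq\frac{1}{1-\theta}\Big(H_K\,\pmb{C}\pmb{x}+\sum_{j\in[K]}\lambda_j\pmb{c}_j\pmb{z}_j\Big),\label{er1}\\
Q_j(X)&\leq\pmb{c}_j(Z_j)+\|d_j\|,\qquad j\in[K].\label{er2}
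\end{align}
If $\pmb{z}_j=\pmb{0}$, then $Z_j=\emptyset$.
\end{thm}
\begin{proof}
Let $S$ be the set of moves, so $|S|\leq m(K+1)$. A subset of $S$ determines sets $X,Z_1,\dots,Z_K$, and we assign to it the value $f=\sum_j\rho_j(X\cup Z_j)$. Write
$$\delta_j(e)=\rho_j((X\cup Z_j)+e)-\rho_j(X\cup Z_j)\in\{0,1\}.$$
Adding $e$ to $X$ increases $f$ by $\sum_j\delta_j(e)\leq K$, and adding $e$ to $Z_j$ increases it by $\delta_j(e)\leq1$. By Lemma~\ref{lemquota}, these numbers do not grow when further moves are made. So $f$ is nondecreasing and submodular, $f(S)=Kr_0$, and Algorithm~\ref{alg} is the greedy algorithm for $f$. It stops after at most $|S|$ iterations.

Lemma~\ref{lemfrac}, applied to each scenario with $\pmb{u}=\pmb{x}+\pmb{z}_j$, shows that for every subset of moves
$$\sum_{j\in[K]}\sum_{e\in E}(x_e+z_{ej})\delta_j(e)\geq(1-\theta)(Kr_0-f).$$
Hence~(\ref{ecover}) holds when the two kinds of moves receive the values $x_e/(1-\theta)$ and $z_{ej}/(1-\theta)$. As $H_1=1$, Lemma~\ref{lemgreedy} gives~(\ref{er1}). At termination $\rho_j(X\cup Z_j)=r_0$ for each $j$. Lemma~\ref{lemquota} then gives $Q_j(X)\leq\pmb{c}_j(Z_j)+Q_j(X\cup Z_j)\leq\pmb{c}_j(Z_j)+\|d_j\|$. Finally, if $\pmb{z}_j=\pmb{0}$, then no move adds an element to $Z_j$.
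\end{proof}

\subsection{Polyhedral coherent risk measures}

\begin{proof}[Proof of Theorem~\ref{thmmain}(b)]
Minimize $\pmb{C}\pmb{x}+\F[(\pmb{c}_1\pmb{y}_1,\dots,\pmb{c}_K\pmb{y}_K)]$ over the fractional solutions in which all $\pmb{z}_j$ are zero. This becomes a linear program when the second term is replaced by a variable $\gamma$ subject to $\gamma\geq\sum_jq_j\pmb{c}_j\pmb{y}_j$ for all vertices $\pmb{q}$ of $P$. These constraints can be separated by optimizing over $P$. The program is a relaxation, so its value $L$ is at most the optimum.

Run Algorithm~\ref{alg} with $\theta=1/(H_K+1)$ and zero rates. By~(\ref{er1}), $\pmb{C}(X)\leq(H_K+1)\pmb{C}\pmb{x}$. By~(\ref{er2}) and Lemma~\ref{lemnorm}, $Q_j(X)\leq(H_K+1)\pmb{c}_j\pmb{y}_j$ for every $j$. Since $\F$ is monotone and positively homogeneous, the objective value of $X$ is at most $(H_K+1)L$.
\end{proof}

In particular, the integrality gap of this relaxation is at most $H_K+1$.

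\subsection{Expectation, maximum and CVaR}

For the basic criteria we take $\theta=0$. The logarithmic loss then affects only the first stage. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=1+\varphi<2.62$ and $1-1/\varphi=1/\varphi^2$.

\begin{thm}
\label{thmbi}
For each basic criterion $\F$, one can find in deterministic polynomial time a set $X$ such that for every $X^*\subseteq E$,
$$\pmb{C}(X)+\F[\pmb{Q}(X)]\leq H_K\,\pmb{C}(X^*)+\kappa\,\F[\pmb{Q}(X^*)].$$
Here $\kappa=1$ for the expectation, $\kappa=2$ for the maximum, and $\kappa=\varphi^2$ for $\CVaR$ with any $\alpha\in[0,1)$.
\end{thm}
\begin{proof}
We begin with CVaR. Put $\lambda_j=p_j/(1-\alpha)$ and $\mathcal{T}=\{0\}\cup\{c_{ej}:e\in E,j\in[K]\}$. For $\tau\in\mathcal{T}$ consider the program
$$
\begin{array}{llll}
\mathcal{LP}(\tau): & \min & \displaystyle H_K\,\pmb{C}\pmb{x}+\gamma+\sum_{j\in[K]}\lambda_j\pmb{c}_j\pmb{z}_j\\
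&& \pmb{x}+\pmb{y}_j+\pmb{z}_j\in\BM & j\in[K]\\
&& \pmb{c}_j\pmb{y}_j\leq\gamma & j\in[K]\\
&& y_{ej}=0 & e\notin E_j(\tau),\ j\in[K]\\
&& \pmb{x},\pmb{y}_j,\pmb{z}_j\geq\pmb{0} & j\in[K].
\end{array}
$$
It is feasible, because a whole base can be bought in the first stage. Let $L(\tau)$ be its optimal value. For each $\tau\in\mathcal{T}$ we round an optimal solution by Algorithm~\ref{alg} with $\theta=0$, and we return the best of the sets $X$ obtained.

By~(\ref{er2}) and Lemma~\ref{lemnorm}, the set found for $\tau$ satisfies $Q_j(X)\leq\pmb{c}_j(Z_j)+\gamma+\tau$. Using the point $\gamma+\tau$ in~(\ref{ecvar}), and then~(\ref{er1}), we get
\begin{equation}
\label{eL}
\pmb{C}(X)+\F[\pmb{Q}(X)]\leq\pmb{C}(X)+\gamma+\tau+\sum_{j\in[K]}\lambda_j\pmb{c}_j(Z_j)\leq L(\tau)+\tau.
\end{equation}

It remains to exhibit a good $\tau$. We may assume that $X^*$ is independent. Let $Y_j\subseteq E\setminus X^*$ be a cheapest completion of $X^*$ to a base under scenario $j$, and let $v_j=\pmb{c}_j(Y_j)$. Let $\gamma^*\geq0$ attain the minimum in~(\ref{ecvar}) for $\pmb{v}$, and let $\tau$ be the largest member of $\mathcal{T}$ not exceeding $\varphi\gamma^*$. Set $\pmb{x}=\chi^{X^*}$, $\gamma=\gamma^*$, $\pmb{y}_j=\mu_j\chi^{Y_j}$ and $\pmb{z}_j=(1-\mu_j)\chi^{Y_j}$, where
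$$\mu_j=\begin{cases}1&\text{if }v_j\leq\gamma^*,\\ \gamma^*/v_j&\text{if }\gamma^*<v_j\leq\varphi\gamma^*,\\ 0&\text{if }v_j>\varphi\gamma^*.\end{cases}$$
In all cases $\pmb{c}_j\pmb{y}_j\leq\gamma^*$. In the first two cases each element of $Y_j$ costs at most $\varphi\gamma^*$, and hence at most $\tau$. So this solution is feasible for $\mathcal{LP}(\tau)$. In the first two cases $\pmb{c}_j\pmb{z}_j=[v_j-\gamma^*]^+$. In the third case $v_j-\gamma^*\geq(1-1/\varphi)v_j$, so $\pmb{c}_j\pmb{z}_j=v_j\leq\varphi^2[v_j-\gamma^*]^+$. Therefore
$$L(\tau)+\tau\leq H_K\,\pmb{C}(X^*)+(1+\varphi)\gamma^*+\varphi^2\sum_{j\in[K]}\lambda_j[v_j-\gamma^*]^+=H_K\,\pmb{C}(X^*)+\varphi^2\,\CVaR[\pmb{v}].$$

For the expectation, use the same algorithm with $\alpha=0$. The choice $\tau=\gamma=0$ and $\mu_j=0$ for all $j$ shows that $L(0)\leq H_K\,\pmb{C}(X^*)+\sum_jp_jv_j$.

For the maximum, use zero rates and add the constraints $\pmb{z}_j=\pmb{0}$ to $\mathcal{LP}(\tau)$. Then all $Z_j$ are empty and $\max_jQ_j(X)\leq\gamma+\tau$, so~(\ref{eL}) still holds. Take $\gamma=\max_jv_j$, $\mu_j=1$ for all $j$, and the largest $\tau\in\mathcal{T}$ not exceeding $\gamma$. This gives $L(\tau)+\tau\leq H_K\,\pmb{C}(X^*)+2\max_jv_j$.
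\end{proof}

Since $H_8=761/280>\varphi^2$, Theorem~\ref{thmbi} proves Theorem~\ref{thmmain}(a) for $K\geq8$. The remaining values of $K$ are covered in the next section.

\section{Complexity for a constant number of scenarios}
\label{secconst}

When $K$ is constant, nearly optimal quotas can be found by enumeration.

\begin{lem}
\label{lemenum}
Given $j\in[K]$ and a rational $\varepsilon\in(0,1]$, one can construct in time $(2m/\varepsilon)^{O(1/\varepsilon)}$ a list of quotas with the following property. Every $X\subseteq E$ obeys, under scenario $j$, some listed quota $d$ with $\|d\|\leq(1+\varepsilon)Q_j(X)$.
\end{lem}
\begin{proof}
Let $\eta=\varepsilon/4$, $b=1+\eta$ and $N=\lceil\log_b(r_0/\eta)\rceil$. The list contains the zero quota. For every positive cost $T\in\{c_{ej}:e\in E\}$ and every integer sequence $0\leq k_1\leq\dots\leq k_N\leq N$, it also contains the quota
$$d(t)=\begin{cases}0&\text{if }t\geq T,\\ \lfloor b^{k_i}\rfloor&\text{if }t_i\leq t<t_{i-1},\ i\in[N],\\ r_0&\text{if }t<t_N,\end{cases}\qquad\text{where }t_i=Tb^{-i}.$$
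There are $\binom{2N}{N}\leq4^N$ such sequences, which gives the time bound.

Fix $X$ and write $D(t)=D_j(X,t)$. This function is nonincreasing. If $D(0)=0$, then the zero quota works. Otherwise $T=\min\{t:D(t)=0\}$ is a positive cost, and $T\leq Q_j(X)$ by~(\ref{elayer}). For $i\in[N]$ we have $1\leq D(t_i)\leq r_0$, so $k_i=\lceil\log_bD(t_i)\rceil$ is one of the listed sequences. For $t_i\leq t<t_{i-1}$, the corresponding quota satisfies
$$D(t)\leq D(t_i)\leq d(t)\leq bD(t_i)\leq bD(t/b).$$
The inequality $D(t)\leq d(t)$ is clear for the other values of $t$, so $X$ obeys $d$. Finally,
$$\|d\|\leq r_0t_N+b\int_0^\infty D(t/b)\,dt\leq(\eta+b^2)Q_j(X)\leq(1+\varepsilon)Q_j(X).\qedhere$$
\end{proof}

In the $K$-\textsc{Spanning Set} problem we are given $K$ matroids on a common ground set with nonnegative weights, and we seek a lightest set which spans all of them. This is the weighted form of the problem studied in~\cite{HKMSP17}. It is approximable within $H_K$: apply Lemma~\ref{lemgreedy} to the sum of the rank functions, with $\pmb{\xi}$ the characteristic vector of an optimal set. For $K=2$ it is polynomially solvable by weighted matroid intersection, because a set spans a matroid exactly when its complement is independent in the dual.

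\begin{thm}
\label{thmconst}
Fix $K$ and $\varepsilon\in(0,1]$, and suppose that $K$-\textsc{Spanning Set} is approximable within $\beta$. Let $\F$ be monotone, positively homogeneous and computable in polynomial time. Then one can find in polynomial time a set $X$ such that for every $X^*\subseteq E$,
$$\pmb{C}(X)+\F[\pmb{Q}(X)]\leq\beta\,\pmb{C}(X^*)+(1+\varepsilon)\,\F[\pmb{Q}(X^*)].$$
\end{thm}
\begin{proof}
For each choice of $d_1,\dots,d_K$ from the lists of Lemma~\ref{lemenum}, run the $\beta$-approximation algorithm with weights $\pmb{C}$ on the $K$ matroids given by Lemma~\ref{lemquota}. Return the set with the best two-stage objective value. In one of the runs, $X^*$ obeys every $d_j$ and $\|d_j\|\leq(1+\varepsilon)Q_j(X^*)$. In that run $X^*$ spans all $K$ matroids. So the computed set satisfies $\pmb{C}(X)\leq\beta\,\pmb{C}(X^*)$ and $Q_j(X)\leq\|d_j\|\leq(1+\varepsilon)Q_j(X^*)$ for all $j$. The properties of $\F$ complete the proof.
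\end{proof}

Convexity of $\F$ is not used here, so the theorem also applies to the Value at Risk.

\begin{proof}[Proof of Theorem~\ref{thmmain}(a)]
For $K=1$ it suffices to find a cheapest base for the costs $\min\{C_e,c_{e1}\}$. For $2\leq K\leq7$ apply Theorem~\ref{thmconst} with $\beta=H_K$ and $\varepsilon=1/2$, and note that $3/2\leq H_K$. For $K\geq8$ apply Theorem~\ref{thmbi}.
\end{proof}

The enumeration used for $K\leq7$ takes polynomial time of high degree. Without it, Theorem~\ref{thmbi} gives the ratio $\max\{H_K,\kappa\}$ after solving at most $mK+1$ linear programs.

Taking $\beta=1$ in Theorem~\ref{thmconst} gives the following result.

\begin{cor}
\label{corptas}
For $K=2$, \textsc{TSt-F Matroid Base} has a polynomial time approximation scheme for every polyhedral coherent risk measure, in particular for the maximum and for $\CVaR$.
\end{cor}

Theorem~\ref{thmconst} has a converse. It rests on the following observation, which will also be used in Section~\ref{sechard}.

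\begin{obs}
\label{obsred}
Let $S_0,S_1,\dots,S_K\subseteq E$, and let $\pmb{w}$ be nonnegative weights on $S_0$. Call $X$ \emph{good} if $X\subseteq S_0$ and $X\cup S_j$ spans $M$ for all $j\in[K]$. Assume that $S_0$ is good. Then, for every basic criterion, there is a cost preserving reduction from finding a lightest good set to \textsc{TSt-F Matroid Base} on $M$ with $K$ scenarios.
\end{obs}
\begin{proof}
Let $W=K(\pmb{w}(S_0)+1)$ and $p_j=1/K$. Put $C_e=w_e$ for $e\in S_0$ and $c_{ej}=0$ for $e\in S_j$. All other costs equal $W$. A good set $X$ has objective value $\pmb{w}(X)$. For any other set, the first-stage cost or some recourse cost is at least $W$. Its objective value is then at least $W/K>\pmb{w}(S_0)$, so it can be replaced by $S_0$.
\end{proof}

The \emph{approximation threshold} of a problem is the infimum of the ratios achievable in deterministic polynomial time.

\begin{thm}
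\label{thmequiv}
For every constant $K$ and every basic criterion, \textsc{TSt-F Matroid Base} with $K$ scenarios has the same approximation threshold as $K$-\textsc{Spanning Set}. In particular, this threshold does not depend on the criterion or on $\alpha$.
\end{thm}
\begin{proof}
Theorem~\ref{thmconst} turns a ratio $\beta$ for $K$-\textsc{Spanning Set} into the ratio $\max\{\beta,1+\varepsilon\}$ for the two-stage problem.

Conversely, let $N_1,\dots,N_K$ be matroids on a set $S_0$. For each $j$, extend the dual $N_j^*$ by a set $S_j$ of new elements, which are parallel copies of the elements of one base. Add the elements of $S_i$, $i\in[K]\setminus\{j\}$, as loops, and call the resulting matroid $N_j^+$. Then $S_j$ is a base of $N_j^+$. Let $M$ be the dual of the union of $N_1^+,\dots,N_K^+$. Its rank function can be evaluated in polynomial time by the matroid partition algorithm~\cite{S03}.

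Let $X\subseteq S_0$. The set $X\cup S_j$ spans $M$ if and only if its complement can be partitioned into sets $I_1,\dots,I_K$, where $I_i$ is independent in $N_i^+$. For $i\neq j$, the base $S_i$ must lie in $I_i$, and so $I_i=S_i$. The condition therefore says that $S_0\setminus X$ is independent in $N_j^*$, that is, $X$ spans $N_j$. So the good sets are exactly the common spanning sets of $N_1,\dots,N_K$, and Observation~\ref{obsred} applies.
\end{proof}

\section{Hardness of two-stage spanning tree and selection problems}
\label{sechard}

\subsection{Minimum spanning tree}

For $K=2$ the expected cost can be minimized exactly. Indeed, after subtracting all costs from a large constant, this is the reward problem solved in~\cite[Theorem~10(b)]{ZGDS26}. The robust problem and the CVaR problem with $\alpha\geq1/2$ are NP-hard for $K=2$, and the range $0<\alpha<1/2$ was left open~\cite{GKZ18}. We show that it is hard as well.

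\begin{thm}
\label{thmtwo}
For every fixed $\alpha\in(0,1)$, \TC{} \textsc{Spanning Tree} is NP-hard, even if $K=2$ and the graph is a path.
\end{thm}
\begin{proof}
In the NP-complete \textsc{Subset Sum} problem we are given positive integers $a_1,\dots,a_n,b$, and we ask whether $\pmb{a}(I)=b$ for some $I\subseteq[n]$. Take a path with edges $0,1,\dots,n$ and $p_1=p_2=1/2$. The costs $(C_i,c_{i1},c_{i2})$ are $(a_i,2a_i,0)$ for $i\in[n]$ and $(2b,0,2b)$ for $i=0$. For two equally likely values,
$$\CVaR[\pmb{v}]=\frac{v_1+v_2}{2}+\nu\,\frac{|v_1-v_2|}{2},\qquad\text{where }\nu=\min\Big\{1,\frac{\alpha}{1-\alpha}\Big\}>0.$$
If edge~0 is bought in the first stage, then the objective value is at least $\pmb{a}([n])+2b$. If the edges left for the second stage are $\{0\}\cup I$, then it equals $\pmb{a}([n])+b+\nu|\pmb{a}(I)-b|$. So the optimum is $\pmb{a}([n])+b$ exactly when the answer to \textsc{Subset Sum} is yes.
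\end{proof}

This is also an instance of \textsc{Representatives Selection} with one-element groups, so it answers the same question of~\cite{GKZ18} for that problem.

For larger $K$ we use $K$-\textsc{Partite Cover}. This is the unweighted set cover problem in which the universe is split into given, possibly empty, classes $U_1,\dots,U_K$, and each set has at most one element in each class. We assume that every element lies in some set. The following lemma is proved in Appendix~\ref{app}. Trevisan~\cite{T01} obtained the bound in its second part for sets of size at most $K$, without the partition requirement.

\begin{lem}
\label{lempart}
There are constants $\delta,a>0$ such that it is NP-hard to approximate $K$-\textsc{Partite Cover}
\begin{itemize}
\item[(i)] within $1+\delta$, for every constant $K\geq3$;
\item[(ii)] within $\ln K-a\ln\ln K$, for every sufficiently large constant $K$.
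\end{itemize}
\end{lem}

The set cover reductions in~\cite{FFK06,KZ11} spend one scenario on each element of the universe. In the reduction below, one scenario checks a whole class.

\begin{thm}
\label{thmtree}
For every basic criterion, there is a cost preserving reduction from $K$-\textsc{Partite Cover} to \textsc{TSt-F Spanning Tree} in complete graphs with $K$ scenarios.
\end{thm}
\begin{proof}
The graph has a root $v_0$ and a node $v_A$ for each set $A$ of the instance. Let $S_0$ consist of the edges $\{v_0,v_A\}$, with unit weights. For $j\in[K]$, let $S_j$ consist of the edges $\{v_0,v_A\}$ with $A\cap U_j=\emptyset$ and the edges $\{v_A,v_B\}$ with $A\cap B\cap U_j\neq\emptyset$. Each set has at most one element in $U_j$. Hence the components formed by $S_j$ are the component of $v_0$ and the cliques $\{v_A:u\in A\}$, $u\in U_j$. A set $X\subseteq S_0$ connects these components if and only if the sets corresponding to $X$ cover $U_j$. So the good sets correspond exactly to the covers, and Observation~\ref{obsred} applies.
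\end{proof}

Theorem~\ref{thmtree} and Lemma~\ref{lempart}(ii) prove Theorem~\ref{thmmain}(c). Lemma~\ref{lempart}(i) shows that Corollary~\ref{corptas} does not extend to three scenarios:

\begin{cor}
For every constant $K\geq3$ and every basic criterion, \textsc{TSt-F Spanning Tree} has no polynomial time approximation scheme, unless P=NP.
\end{cor}

\subsection{Selection}

\textsc{TSt-E Selection} is polynomially solvable for constant $K$~\cite{GKZ18}. For unbounded $K$, a set cover reduction in the spirit of~\cite{KZ17} shows that the leading constant of Theorem~\ref{thmmain}(a) is optimal here too.

\begin{obs}
For unbounded $K$, every basic criterion and every $\varepsilon>0$, it is NP-hard to approximate \textsc{TSt-F Selection} within $(1-\varepsilon)\ln K$.
\end{obs}
\begin{proof}
It is NP-hard to approximate set cover on the universe $[K]$ within $(1-\varepsilon)\ln K$~\cite{DS14}. Suppose that there are $N$ sets and that element $j$ lies in $f_j\geq1$ of them. Create an item of unit weight for each set, and let these items form $S_0$. Add $N$ dummy items, and require that $N$ items be selected. Let $S_j$ consist of $f_j-1$ dummy items and the $N-f_j$ items whose sets miss $j$. Then $|S_j|=N-1$. So a set $X\subseteq S_0$ satisfies $|X\cup S_j|\geq N$ exactly when it covers $j$, and Observation~\ref{obsred} applies.
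\end{proof}

\section{Conclusions}
\label{secconcl}

We have shown that the best ratio achievable for the two-stage selection and spanning tree problems is $(1+o(1))\ln K$, unless P=NP. This holds at every level of risk aversion, and the algorithms are deterministic. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\footnotesize
\caption{Earlier and new bounds for \textsc{Selection} and \textsc{Spanning Tree}, where $\sigma=\min\{1/\min_jp_j,\,1/(1-\alpha)\}$. The new upper bounds hold for all matroids.}
\label{tab}
\begin{tabular}{l|ll}
Case & Earlier & This paper\\ \hline
E, R & $O(\log n+\log K)$, randomized \cite{GKZ18,KZ17} & $H_K$\\
CVaR$_\alpha$ & $O(\sigma(\log n+\log K))$, randomized \cite{GKZ18} & $H_K$\\
Polyhedral coherent & -- & $H_K+1$\\ \hline
$K=2$, R & NP-hard \cite{GKZ18,KZ17} & PTAS\\
$K=2$, CVaR$_\alpha$, trees & NP-hard for $\alpha\geq1/2$ \cite{GKZ18} & NP-hard for $\alpha>0$, PTAS\\
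Large constant $K$, trees & NP-hard \cite{GKZ18,ZGDS26} & not $(\ln K-a\ln\ln K)$-appr.\\
Unbounded $K$ & logarithmic hardness \cite{FFK06,KZ11,KZ17} & not $(1-\varepsilon)\ln K$-appr.
\end{tabular}
\end{table}

Several questions remain. We do not know whether the ratio $H_K$ is achievable for all polyhedral coherent risk measures when $K$ is unbounded. We also do not know whether the robust spanning tree problem with two scenarios has a fully polynomial approximation scheme. Finally, an additive gap of $O(\ln\ln K)$ separates the upper and lower bounds. By Theorem~\ref{thmequiv}, closing it for general matroids and constant $K$ is a question about $K$-\textsc{Spanning Set} alone.

\appendix

\section{Some proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lemgreedy}]
By submodularity, some element increases $f(G)$ as long as $f(G)<f(S)$. Let $G_0=\emptyset,G_1,\dots,G_T$ be the successive sets, let $\pi_i$ be the ratio of the element chosen in step $i$, and let $\pi_0=0$. Marginal values do not grow, so $\pi_0\leq\pi_1\leq\dots\leq\pi_T$. Put $g_i(e)=f(G_{i-1}+e)-f(G_{i-1})$. Summation by parts and~(\ref{ecover}) give
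\begin{align*}
\pmb{w}(G_T)=\sum_{i=1}^T\pi_i\big(f(G_i)-f(G_{i-1})\big)&=\sum_{i=1}^T(\pi_i-\pi_{i-1})\big(f(S)-f(G_{i-1})\big)\\
&\leq\sum_{e\in S}\xi_e\sum_{i=1}^T(\pi_i-\pi_{i-1})g_i(e).
\end{align*}
The greedy choice implies $\pi_ig_i(e)\leq w_e$. Hence, for $\pi\in(\pi_{i-1},\pi_i]$, the integer $g_i(e)$ is at most $\min\{k_e,\lfloor w_e/\pi\rfloor\}$. The inner sum is therefore at most
$$\int_0^\infty\min\{k_e,\lfloor w_e/\pi\rfloor\}\,d\pi=\sum_{l=1}^{k_e}\frac{w_e}{l}=H_{k_e}w_e.\qedhere$$
\end{proof}

In both reductions below, an instance in which some element lies in no set can be recognized at once as a negative one. So we disregard this case.

\begin{proof}[Proof of Lemma~\ref{lempart}(i)]
Consider three-dimensional matching with three classes of size $q$. Petrank~\cite{P94} proved that, for some constant $\delta'>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from those with at most $(1-\delta')q$ disjoint triples. In the first case there is a cover of size $q$. In the second case, take a cover by $N$ triples and a maximal disjoint subfamily of it, of size $s$. Each remaining triple meets this subfamily, so $3q\leq3s+2(N-s)$. Hence $N\geq(3q-s)/2\geq(1+\delta'/2)q$. For $K>3$ add empty classes.
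\end{proof}

\begin{proof}[Proof of Lemma~\ref{lempart}(ii)]
We follow~\cite{F98,T01}, and we argue soundness through agreement of neighbors, as in~\cite{M15}. What has to be added is a partition of the universe into few classes.

An instance of \textsc{Label Cover} consists of a bipartite graph with sides $V$ and $W$, label sets $\Sigma_V$ and $\Sigma_W$, and a map $\pi_{vw}:\Sigma_V\to\Sigma_W$ for each edge. A labeling satisfies the edge $vw$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$. We use the following standard consequence of the hardness of \textsc{3Sat-5}~\cite{F98} and the parallel repetition theorem~\cite{R98}. There is $c>0$ such that, for every fixed $\ell\geq1$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $2^{-c\ell}$ fraction of the edges. This holds for simple graphs with all degrees in $V$ equal to $3^\ell$, all degrees in $W$ equal to $5^\ell$, $|\Sigma_V|=7^\ell$ and $|\Sigma_W|=2^\ell$.

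Let $k$ be a large constant, $h=k(k-1)$ and $\mu=\lceil k^3\mathrm{e}^k\rceil$. Let $\ell$ be the least integer with $2^{-c\ell}\leq k^{-7}$ and $5^\ell\geq k$. Then $\ell=O(\ln k)$.

\emph{Partition system.} There are maps $g_\sigma:[\mu]\to[k]$, $\sigma\in\Sigma_W$, with the following property:
\begin{itemize}
\item[($*$)] for every $\Sigma'\subseteq\Sigma_W$ with $|\Sigma'|\leq h$ and all indices $i_\sigma\in[k]$, $\sigma\in\Sigma'$, some $\omega\in[\mu]$ satisfies $g_\sigma(\omega)\neq i_\sigma$ for all $\sigma\in\Sigma'$.
\end{itemize}
Indeed, choose all values uniformly and independently. For fixed $\Sigma'$ and indices, a given $\omega$ works with probability at least $(1-1/k)^h\geq\mathrm{e}^{-k}$. So no $\omega$ works with probability at most $\mathrm{e}^{-k^3}$. The number of choices is at most $(k2^\ell+1)^h=\mathrm{e}^{O(k^2\ln k)}$, and the union bound proves existence. Since $k$ is constant, the maps can be found by exhaustive search.

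\emph{Construction.} Fix distinct elements $t_1,\dots,t_k$ of the field with $5^\ell$ elements. For each $w\in W$, identify the neighbors of $w$ with this field. For all field elements $x$ and $y\neq0$, form the \emph{star} $(w;v_1,\dots,v_k)$, where $v_i=x+yt_i$. The nodes $v_1,\dots,v_k$ are distinct. In a uniformly random star, $w$ is uniform in $W$, and for $i\neq i'$ the pair $(v_i,v_{i'})$ is a uniform pair of distinct neighbors of $w$. By regularity, each $v_i$ is uniform in $V$. Each $v\in V$ lies in $\Delta=3^\ell k(5^\ell-1)$ stars.

The universe consists of the pairs $(s,\omega)$, where $s$ is a star and $\omega\in[\mu]$. For $v\in V$ and $\lambda\in\Sigma_V$, the set $A_{v,\lambda}$ consists of the pairs $((w;v_1,\dots,v_k),\omega)$ such that, for some $i$, we have $v_i=v$ and $g_{\pi_{vw}(\lambda)}(\omega)=i$.

A star shares a node of $V$ with fewer than $k\Delta$ other stars. So the stars can be greedily colored with $k\Delta$ colors in such a way that stars sharing a node of $V$ get different colors. Let the class of $(s,\omega)$ be the pair consisting of the color of $s$ and $\omega$. Each set $A_{v,\lambda}$ has at most one element in each class. The number of classes is $k\Delta\mu=\mathrm{e}^kk^{O(1)}$. Given $K$, choose the largest $k$ for which this number is at most $K$, and add empty classes. Then $k\geq\ln K-O(\ln\ln K)$.

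\emph{Completeness.} Suppose that labels $\lambda(v)$ and $\sigma(w)$ satisfy all edges. The element $((w;v_1,\dots,v_k),\omega)$ lies in $A_{v_i,\lambda(v_i)}$ for $i=g_{\sigma(w)}(\omega)$. So there is a cover of size $|V|$.

\emph{Soundness.} Suppose that every labeling satisfies at most a $k^{-7}$ fraction of the edges. Consider a cover of size $N$, and let $\Lambda_v$ be the set of labels $\lambda$ for which $A_{v,\lambda}$ is chosen. Call a star \emph{light} if $\sum_i|\Lambda_{v_i}|\leq h$, and let $\beta$ be the fraction of light stars. In a light star there are $i\neq i'$ with
$$\pi_{v_iw}(\Lambda_{v_i})\cap\pi_{v_{i'}w}(\Lambda_{v_{i'}})\neq\emptyset.$$
Otherwise each of the at most $h$ projected labels $\sigma$ would come from a unique index $i_\sigma$, and ($*$) would give an uncovered element.

Label each $v$ independently by a uniform member of $\Lambda_v$, or arbitrarily if $\Lambda_v=\emptyset$. In each light star, with probability at least $1/h^2$, the labels of some two nodes have the same projection. Let $\zeta$ be the probability that the labels of two random distinct neighbors of a random $w$ have the same projection. The union bound over the pairs $i\neq i'$ gives $k^2\zeta\geq\beta/h^2$. Now give each $w$ the projected label of a uniformly random neighbor. The expected fraction of satisfied edges is $5^{-\ell}+(1-5^{-\ell})\zeta\geq\zeta$. Hence $\zeta\leq k^{-7}$ and $\beta\leq k^2h^2k^{-7}\leq1/k$.

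The average of $\sum_i|\Lambda_{v_i}|$ over all stars equals $kN/|V|$, and it is at least $(1-\beta)h\geq(k-1)^2$. Thus $N>(k-2)|V|$. It is therefore NP-hard to approximate the problem within $k-2$, which is at least $\ln K-O(\ln\ln K)$.
\end{proof}

\end{document}
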